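# Rapid synchronization via weak synaptic coupling: a pigeonhole proof of a corrected statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Sepulchre stated that heterogeneous three-time-scale neurons, weakly coupled by excitatory synapses over a strongly connected graph, converge rapidly to one synchronous limit cycle under two compression conditions. This paper gives an elementary proof of a corrected statement. In the singular limit, permanent synchrony follows from the pigeonhole principle, and convergence from one contraction estimate. For smooth models with a small time-scale parameter, solutions starting in the box of the oscillation, apart from a set of small measure, become synchronous and approach a shrinking neighborhood of a periodic orbit. They converge to the orbit itself when the singular cycle has no ties. With ties, two synchronous periodic orbits can coexist. An explicit constant in one compression condition is also corrected by a factor of two.

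*Key words:* Rapid synchronization, heterogeneous networks, excitable systems, synaptic coupling, slow-fast models

## 1 Introduction

A weak excitatory synapse can make a neuron spike at once if that neuron is close to its threshold. Somers and Kopell (1993) showed that this effect, fast threshold modulation, synchronizes two relaxation oscillators, and Terman and Wang (1995) extended the analysis to networks. Its counterpart in integrate-and-fire models is absorption (Mirollo & Strogatz, 1990). For heterogeneous pulse-coupled cells, Catsigeras (2013) bounded the waiting time for a collective spike on large complete graphs.

Lee and Sepulchre (2022), hereafter LS, treat heterogeneous neurons on any strongly connected graph. Their main result, Theorem 4, asserts rapid and almost semi-global convergence to a synchronous limit cycle for small $\epsilon>0$. The proof describes the synchronous set by spanning trees and integrates a contraction estimate along specially built paths. It then weighs that contraction against the jumps of the return map outside the synchronous set. The passage to $\epsilon>0$ is sketched through a Filippov system. I know of no other proof.

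The aim here is to separate synchronization from contraction. The argument has three steps.

1. After a sufficiently long silence, the next spike recruits every neuron. The pigeonhole principle produces such a silence (Section 5.2). This step needs no metric, no spanning trees and no estimate of jumps, and it uses a weaker hypothesis than LS.
2. Among synchronous states the return map contracts, by the chain rule (Section 5.1). This calculation is that of LS and goes back to Somers and Kopell.
3. Horizontal barriers in each phase plane, together with Liouville's formula, carry the result to $\epsilon>0$ (Section 6).

The result falls short of the literal wording of LS in three places. The first two concern assertions that are false as written.

- Convergence to a *single* cycle for $\epsilon>0$ is proved when the singular cycle has no ties. Otherwise I obtain convergence up to an error that vanishes with $\epsilon$. Proposition 1 gives two synchronous periodic orbits under all the hypotheses of LS.
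- The monotonicity hypothesis is the one LS state, with any constant for which their Property 5 holds. The explicit constant in their Property 5′ does not always qualify, but twice that constant does (Lemma 1 and Remark 1).
- For $\epsilon>0$, I impose the smoothness that LS leave implicit (Assumption R). The exceptional initial states are shown to be negligible in the box to which LS reduce the problem, with the robustness margin set equal to the largest synaptic input. I do not claim this outside that box.

Section 2 illustrates the mechanism, and Sections 3 and 4 set up the model and its singular limit. Sections 5 and 6 contain the results. The estimates for $\epsilon>0$ are in the appendices.

*Notation:* The neurons are indexed by $\mathcal N=\{1,\dots,N\}$, $N\ge2$, and $\mathcal N_i$ is the set of neurons presynaptic to $i$. Vector inequalities are componentwise. We write $\mathbf 1=(1,\dots,1)$ and $\|u\|=\max_iu_i-\min_iu_i$, which is a norm on $\mathbb R^N/\mathbb R\mathbf 1$. The letters $C$ and $\gamma$ denote positive constants independent of $\epsilon$.

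## 2 A motivating example

Let $\psi(v)$ equal $0$ for $v\le0$, $\sin^2\pi v$ on $[0,\frac12]$, and $1$ for $v\ge\frac12$. For $\{i,j\}=\{1,2\}$, consider

$$
\tau_\epsilon(v_i)\dot x_i=-x_i+S(v_i),\qquad
\epsilon\dot v_i=(4-v_i)\big(P(v_i)-x_i+\tfrac18S(v_j)\big),\tag{1}
$$

where $S(v)=\psi(v+\frac12)$, $1/\tau_\epsilon(v)=1+\epsilon^{-1/2}\psi(v+\epsilon^{1/8})$, $P(v)=x_0+(2+3v-v^3)/8$ and $x_0=10^{-4}$.

In the limit $\epsilon\to0$, a silent neuron obeys $\dot x=-x$. It spikes unaided at $x=x_0$, and it joins a spike of its partner if $x<x_0+\frac18$. A spike leaves it in $[x_0+\frac12,x_0+\frac58]$.

After spiking, a neuron therefore ignores its partner for less than $1.7$ time units, and it cannot spike unaided for more than $8.5$. Two separate spikes in quick succession must be followed by a long silence, and the next spike is then a joint one. The same counting works on every strongly connected graph.

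## 3 Model assumptions

### 3.1 Spiking model for individual neurons

Put $f_i^m(x,v)=f_i(x,v)+(\overline E_i-v)m$. Neuron $i$, with input $G_i$, obeys

$$
\tau_{i,\epsilon}(v_i)\dot x_i=-x_i+x_{i,\infty}(v_i),\qquad \epsilon\dot v_i=f_i^{G_i}(x_i,v_i).\tag{2}
$$

Assumptions E, S and G below are those of LS.

**Assumption E (Spiking neurons).** There are $M_i>0$, a threshold $E_i^{\rm th}$ and a compact rectangle $\mathcal D_i\subset\{v<\overline E_i\}$ such that the following hold for all $m\in[0,M_i]$.

1. The rectangle $\mathcal D_i$ is positively invariant when $G_i=m$.
2. The nullcline $f_i^m=0$ is an N-shaped graph $x=x_i^m(v)$, with $f_i^m>0$ on its left and $f_i^m<0$ on its right. Its left knee $(\underline x_i(m),\underline v_i(m))$ and right knee $(\overline x_i(m),\overline v_i(m))$ lie in $\mathcal D_i$. The function $x_i^m$ increases strictly between the knees and decreases strictly on the lower and upper branches.
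3. The monotone curve $x=x_{i,\infty}(v)$ lies to the left of the lower branch and to the right of the upper branch, knees included.
4. We have $\underline v_i(m)<E_i^{\rm th}<\overline v_i(m)$ and $\underline x_i(M_i)<\overline x_i(0)$.
5. For some $q\in(0,1)$ common to all neurons, the limits $\bar\tau_i=\lim_{\epsilon\to0}\tau_{i,\epsilon}$ and $\bar\lambda_i=\lim_{\epsilon\to0}\epsilon^q/\tau_{i,\epsilon}$ are finite. The first is positive exactly below $E_i^{\rm th}$, and the second exactly above it. □

**Assumption R (Regularity).** All functions in the model are $C^1$. We have $\partial_xf_i<0$ on the nullclines, and $\partial_vf_i^m<0$ on the lower and upper branches away from the knees. The convergence $1/\tau_{i,\epsilon}\to1/\bar\tau_i$ below the threshold, and $\epsilon^q/\tau_{i,\epsilon}\to\bar\lambda_i$ above it, is locally $C^1$. Uniformly in $v$, $1/\tau_{i,\epsilon}=O(\epsilon^{-q})$ and $(1/\tau_{i,\epsilon})'=o(1/\epsilon)$. □

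Since $f_i^m$ increases with $m$, so do $x_i^m(v)$, $\underline x_i(m)$ and $\overline x_i(m)$.

### 3.2 Synaptic coupling

With positive $g_i$ and $\alpha_{ij}$, the input is

$$
G_i=g_i\sum_{j\in\mathcal N_i}\alpha_{ij}S_{ij}(v_j).\tag{3}
$$

For $A\subseteq\mathcal N$, put $m_i(A)=g_i\sum_{j\in A\cap\mathcal N_i}\alpha_{ij}$. We use $A$ as shorthand for $m_i(A)$, as in $\overline x_i(A)$.

**Assumption S (Weak localized coupling).** We have $m_i(\mathcal N)\le M_i$. Each $S_{ij}$ is nondecreasing, equals $0$ for $v\le\max_m\underline v_j(m)$, and equals $1$ for $v\ge E_j^{\rm th}$. □

**Assumption G (Connectivity).** The graph is strongly connected. □

These four assumptions are in force throughout. The set $\mathcal D=\prod_i\mathcal D_i$ is positively invariant for the network.

## 4 Integrate-and-fire model

### 4.1 Stages and volleys

Let $h_i(x)<0$ be the value of $(x_{i,\infty}-x)/\bar\tau_i$ on the lower branch for input $0$. Let $H_i^m(x)>0$ be the value of $\bar\lambda_i(x_{i,\infty}-x)$ on the upper branch for input $m$. The state of the singular model is $(x,A)$, where $A$ is the set of *active* neurons, those on their upper branches. It evolves in stages.

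- **Slow stage** ($A=\emptyset$). All neurons drift by $\dot x_i=h_i(x_i)$ until one or more *leaders* reach $\underline x_i(0)$. Start with $B$ equal to the set of leaders, and add any $i$ with $x_i<\underline x_i(B)$ for as long as possible.
- **Fast stage** ($A\ne\emptyset$). The active neurons drift by $x_i'=H_i^A(x_i)$, with the others frozen, until one reaches $\overline x_i(A)$. Start with $B=A$, and remove any $i$ with $x_i\ge\overline x_i(B)$ for as long as possible.

In both cases the final $B$ is the new active set. It does not depend on the order of the steps, because the knees are monotone in $B$. A *volley* consists of a recruitment and the fast stages that follow it, and it takes no slow time. It is *full* if every neuron is recruited.

The *phase* of a neuron is the time it needs to become a leader:

$$
\theta_i(x)=\int_{\underline x_i(0)}^x\frac{dy}{|h_i(y)|}.
$$

With $\underline m_i=g_i\min_{j\in\mathcal N_i}\alpha_{ij}$, set

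$$
b_i=\theta_i(\underline x_i(\underline m_i))\;<\;L_i=\theta_i(\overline x_i(0))\;<\;U_i=\theta_i(\overline x_i(\mathcal N)),
$$

and put $L=\min_iL_i$ and $\Delta=\max_i(U_i-b_i)$. Call neuron $i$ *receptive* if $\theta_i<b_i$. The rules give two properties.

**(P1)** A neuron that takes part in a volley leaves it with phase in $[L_i,U_i]$. The other phases are unchanged.

**(P2)** If all neurons are receptive, any one leader recruits the whole network. Indeed, one active presynaptic neuron suffices to recruit a receptive neuron, and the graph is strongly connected.

### 4.2 Spiking map

For $x\in\prod_i[\underline x_i(0),\underline x_i(\mathcal N)]$, let $x^+=X^+(x)$ be the result of the fast stages starting from $(x,\mathcal N)$.

Identify phase vectors that differ by a multiple of $\mathbf 1$. Each class has a representative with minimum zero, which is the state at the next volley. All neurons are receptive at that volley exactly when the class lies in the open convex set

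$$
Q=\{\theta:\ \theta_i-\theta_j<b_i\text{ for all }i,j\}.
$$

For $\theta\in Q$, let $R(\theta)$ be the class of the phases after the volley.

Call positive functions $\overline H_i$ and a constant $\overline r\ge1$ *admissible* if

$$
\Big\|\Big(\frac{\delta x_i^+}{\overline H_i(x_i^+)}\Big)_i\Big\|\le\overline r\,\Big\|\Big(\frac{\delta x_i}{\overline H_i(x_i)}\Big)_i\Big\|\tag{4}
$$

holds at almost every $\theta\in Q$, for all variations that keep the leader at its knee. This is Property 5 of LS, restricted to $Q$. Let $\rho$ be the maximum of $H_i^m(x)/H_i^{m'}(x)$ over all $i$, all $m,m'\in[0,M_i]$ and all $x\in[\underline x_i(0),\overline x_i(\min\{m,m'\})]$.

**Lemma 1 (Stable spiking).** *The map $X^+$ is Lipschitz, and the pair $\overline H_i=H_i^{M_i}$, $\overline r=2\rho^{N+1}$ is admissible.* □

**Proof.** Extend each $H_i^A$ to a positive continuous function on $\mathbb R$. A drift is then a translation in the $C^1$ coordinates $\int dx/H_i^A$. Removing the neurons one at a time in a prescribed order, with drifts of length zero allowed, defines a Lipschitz map. It agrees with $X^+$ on the closed set where that order is possible. Finitely many such sets cover the convex domain, so $X^+$ is Lipschitz.

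Almost everywhere, its derivative can be computed by fixing, for each stage, the active set $A$ and a neuron $k$ that ends the drift. Put $T_i=\delta x_i/H_i^A(x_i)$. The stage replaces $T_i$ by $T_i-T_k$. This does not lengthen the smallest interval containing $0$ and the active $T_i$.

Replacing $H_i^m$ by $H_i^{m'}$ lengthens that interval by a factor of at most $\rho$. This happens once at the start, at most $N-1$ times between stages, and once at the end. The initial length is the norm on the right of (4), since the leader has $\delta x_j=0$. Hence every entry on the left is at most $\rho^{N+1}$ times that norm in modulus. ■

**Remark 1.** Property 5′ of LS omits the factor $2$, which is needed. Take the ring $1\to2\to3\to4\to1$ with $H_i^m$ independent of $m$, so that $\rho=1$. Place the knees so that neuron 1 falls first and takes 2 with it, and neuron 3 falls later and takes 4 with it. The derivative is $T\mapsto(0,T_2-T_1,0,T_4-T_3)$. It sends $(0,1,1,0)$ to $(0,1,0,-1)$. □

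## 5 Main result: integrate-and-fire model

**Assumption M (Monotonicity in the mean).** For some admissible pair, $c:=\overline r\,c_{\mathcal S\to\mathcal F}\,c_{\mathcal F\to\mathcal S}<1$, where

$$
c_{\mathcal S\to\mathcal F}=\max_i\sup_{[\underline x_i(0),\underline x_i(M_i)]}\frac{|h_i|}{\overline H_i},\qquad
c_{\mathcal F\to\mathcal S}=\max_i\sup_{[\overline x_i(0),\overline x_i(M_i)]}\frac{\overline H_i}{|h_i|}.\quad\square
$$

**Assumption C (Compression).** $N\Delta<L$. □

Assumption M is the monotonicity hypothesis of LS. With the pair from Lemma 1, $c$ depends on neither the coupling strengths nor the graph.

Assumption C is weaker than their sufficient compression. Their $\underline d_i$ equals $\min_{j\in\mathcal N_i}\alpha_{ij}$, as one sees from a breadth-first tree rooted at a minimizing $j$. Their condition therefore contains the inequality

$$
2(N-1)\Delta<(1-c)\min_i(b_i-a_i),\qquad a_i=\theta_i(\underline x_i(r_i\underline m_i))>0,\tag{5}
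$$

for some $r_i\in(0,1)$. The left side is at least $N\Delta$, and the right side is less than $L$. Their other compression inequality and their spanning tree condition are not needed.

### 5.1 Stability of network synchrony

Let $K$ be the compact convex set of classes of vectors in $\prod_i[L_i,U_i]$. By (P1), $R(Q)\subseteq K$. Under Assumption C we have $K\subset Q$, because $U_i-L_j<U_i-\Delta\le b_i$.

**Theorem 1 (Contraction).** *Under Assumptions C and M,*

$$
\|R(\theta)-R(\theta')\|\le c\,\|\theta-\theta'\|\qquad(\theta,\theta'\in Q).
$$

*Hence $R$ has a unique fixed point $\theta^*$, and it lies in $K$.* □

**Proof.** The map $R$ is Lipschitz and $Q$ is convex, so it suffices to show $\|DR\|\le c$ almost everywhere. Note that if $u$ has a zero entry and $0\le w_i\le w$, then $\|(w_iu_i)_i\|\le w\|u\|$.

Almost everywhere there is a single leader $j$, and we normalize $\delta\theta_j=0$. Passing from $\delta\theta_i$ to $\delta x_i/\overline H_i=(|h_i|/\overline H_i)\delta\theta_i$ then costs a factor $c_{\mathcal S\to\mathcal F}$. The volley costs $\overline r$, by (4).

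The first neuron $k$ to fall ends at $\overline x_k(\mathcal N)$, the largest possible value of $x_k^+$, so $\delta x_k^+=0$. Passing back to phases therefore costs $c_{\mathcal F\to\mathcal S}$. The contraction principle on $K$ gives the fixed point. ■

The periodic motion determined by $\theta^*$ is the *singular cycle*.

### 5.2 Rapid global convergence

By (P1), the region where $\theta_i\le U_i$ for all $i$ is invariant. Any other state enters it within time $\max_i(\theta_i-U_i)$.

**Theorem 2 (Finite-time synchronization).** *Let Assumption C hold, and start with $\theta_i\le U_i$ for all $i$. There is $n\le N+1$ such that all neurons are receptive at the $n$-th volley and at every later one. The first $n-1$ volleys occur before time $L$, and the $n$-th before time $2\min_iU_i$.* □

**Proof.** After a silence longer than $\Delta$, every phase is below $U_i-\Delta\le b_i$. By (P2) the next volley is full. By (P1) it is followed by a silence of length at least $L>\Delta$. So one long silence suffices.

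Let $t_1<t_2<\cdots$ be the volley times, and put $t_0=0$. Two of the first $N+1$ volleys share a leader, so $t_{N+1}-t_1\ge L>N\Delta$ by (P1). Hence there is a first $n\le N+1$ with $t_n-t_{n-1}>\Delta$. For this $n$ we have $t_{n-1}\le N\Delta<L$ and $t_n-t_{n-1}\le\min_iU_i$. ■

Under Assumptions C and M, every trajectory of the singular model thus enters $K$ and converges to $\theta^*$ with factor $c$ per cycle.

## 6 Main result: biophysical model

### 6.1 Following the singular limit

A pair $(x,A)$ is a *configuration* if $x_i<\overline x_i(A)$ for $i\in A$ and $x_i>\underline x_i(A)$ for $i\notin A$. A network state $(x,v)$ is *of type $A$* if, in addition, $v_i\ge\overline v_i(A)$ for $i\in A$ and $v_i\le\underline v_i(A)$ for $i\notin A$. At such a state the inputs are exactly $m_i(A)$.

A stage is *simple*, or without ties, if at the end of its drift only one moving neuron lies at a knee abscissa. The abscissae in question are $\underline x_i(B)$ for a slow stage and $\overline x_i(B)$ for a fast stage, with $B\subseteq\mathcal N$. A stage is *clean* if it is fast, or simple, or ends with all neurons receptive. A clean stage takes a configuration to a configuration.

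The next two lemmas, proved in Appendix A, concern a stage from the configuration $(x,A)$ to $(\hat x,\hat A)$, with drift duration $s^*$. Use the time $s=t/\kappa$, where $\kappa=1$ for a slow stage and $\kappa=\epsilon^q$ for a fast one. Along a sequence $\epsilon\to0$, take solutions $z(s)$ of (2)–(3) that start at states of type $A$ whose $x$-parts tend to $x$.

**Lemma 2 (Tracking).** *Suppose the stage is clean. On compact subsets of $(0,s^*)$, the solutions converge uniformly to the drift, with each neuron on its branch. At times $s^*+o(1)$ they are at states of type $\hat A$ whose $x$-parts tend to $\hat x$. In a slow stage, the neurons of $\hat A$ cross their thresholds within time $O(\epsilon)$ of each other.* □

**Lemma 3 (Linearization).** *Suppose the stage is simple. Let $\xi=(\delta x,\delta v)$ solve the variational equation, with bounded initial values.*

1. *On compact subsets of $(0,s^*)$, both $\xi$ and $z'$ are bounded. Up to $o(1)$, they are tangent to the branches and follow the linearized drift.*
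2. *For suitable scalars $\lambda$, the vector $\xi-\lambda z'$ is bounded at the end of the stage. Up to $o(1)$, its $x$-part is the image of $\delta x(0)$ under the derivative of $x\mapsto\hat x$.* □

The *frozen system* is $v_i'=f_i^{G_i}(x_i,v_i)$ with $x$ fixed. Call an initial state *regular* if its frozen solution converges to a state of some type $A_0$, and all the stages that follow from $(x,A_0)$ are clean. The box of the oscillation is

$$
\mathcal D^0=\{(x,v)\in\mathcal D:\ x_i\le\overline x_i(\mathcal N)\text{ for all }i\}.
$$

One can lower $M_i$ to $m_i(\mathcal N)$ without harming any assumption. Then $\mathcal D^0$ contains the box used in Appendix B of LS. The next lemma is proved in Appendix B below.

**Lemma 4 (Almost all initial states).** *Under Assumption C, almost every state in $\mathcal D^0$ is regular.* □

Let $\mathcal S$ be the set of states with every neuron on its lower branch for input $0$, and let $e_i$ be the difference between $v_i$ and the voltage on that branch. Represent each phase class by the vector with $\sum_i(\theta_i-b_i)=0$. After a full volley, the drift reaches this hyperplane at a time in $(0,\Delta]$. For classes in $K$, the representative therefore has $0<\theta_i<U_i$.

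Choose a compact convex neighborhood $K'\subset Q$ of $K$ with the same property. Then choose $e_0>0$ so small that the section

$$
\Sigma=\{(\theta,e):\ \theta\in K',\ |e_i|\le e_0\text{ for all }i\}
$$

consists of states of type $\emptyset$. These states are regular.

### 6.2 Main theorem

**Theorem 3 (Rapid and robust synchronization).** *Let Assumptions E, R, S, G, C and M hold. For small $\epsilon$, the network (2)–(3) has a periodic orbit $\Gamma_\epsilon$ through $\Sigma$.*

*Let $Z$ be any compact set of regular states. Such a set can fill $\mathcal D^0$ up to arbitrarily small measure. There is $\epsilon^*>0$ such that, for $0<\epsilon<\epsilon^*$, the solutions starting in $Z$ have the following properties, with estimates uniform on $Z$.*

1. *They come within $o(1)$ of $\mathcal S$ in time $O(\epsilon^q)$, and then follow the slow drift to a first volley.*
2. *They become persistently synchronous. From some volley on, all neurons jump up within time $O(\epsilon)$ of each other, and each volley is followed by a crossing of $\Sigma$. For initial states in $\mathcal D^0$, this begins with volley $N+1$ at the latest, and before time $2\min_iU_i$.*
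3. *The crossings $(\theta^n,e^n)$ satisfy, uniformly in $n\ge1$,*

$$
\|\theta^n-\theta^*\|\le c^n\|\theta^0-\theta^*\|+o(1),\qquad e^n=o(1).\tag{6}
$$

*If every stage of the singular cycle is simple, then $\Gamma_\epsilon$ is the only periodic orbit through $\Sigma$ and is exponentially orbitally stable. These solutions then converge to it, with asymptotic factor at most $c+o(1)$ per cycle.* □

**Proof.** By compactness, uniform estimates need only be checked along sequences $\epsilon\to0$ with convergent initial states.

*The return map.* Apply Lemma 2 to the stages of one full volley and to the drift after it. The solution returns to $\Sigma$ transversally, at an interior point. This defines a $C^1$ map $R_\epsilon:\Sigma\to\Sigma$ with

$$
R_\epsilon(\theta,e)=(R(\theta),0)+o(1)\quad\text{uniformly on }\Sigma.\tag{7}
$$

Brouwer's theorem gives a fixed point, and hence $\Gamma_\epsilon$. Theorem 1 and (7) give (6) by summing a geometric series.

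*Entry into $\Sigma$.* In the time $t/\epsilon$, the network converges to the frozen system. So after time $O(\epsilon)$, a solution from $Z$ is at a state of type $A_0$. Lemma 2 now applies stage by stage. This gives item 1 and, with Theorem 2, item 2. The claim about the measure of $Z$ follows from Lemma 4 and the inner regularity of Lebesgue measure.

*Uniqueness.* Suppose all stages of the singular cycle are simple. By (7) and Theorem 1, some ball of radius $o(1)$ about $(\theta^*,0)$, in the norm $\max\{\|\theta\|,|e|\}$, is invariant under $R_\epsilon$ and is entered by every orbit.

Apply Lemma 3 successively to the stages. Multiples of the velocity do not affect the derivative of a return map, so uniformly on this ball

$$
DR_\epsilon=\begin{pmatrix}DR(\theta^*)&0\\0&0\end{pmatrix}+o(1).
$$

Thus $R_\epsilon$ contracts the ball with factor $c+o(1)$. ■

Assumption M was used only in item 3. The condition on ties there cannot be dropped, as Appendix C shows.

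**Proposition 1 (Two synchronous cycles).** *The network (1) satisfies Assumption R and all the hypotheses of Theorem 4 of LS. For every small $\epsilon$, it has two distinct persistently synchronous periodic orbits through $\Sigma$.* □

This contradicts item (3) of that theorem. It does not decide whether, in the presence of ties, one of several cycles always attracts most initial states.

## 7 Conclusion

Rapid synchronization in this model rests on a comparison of two times. A neuron ignores its inputs for at most $\Delta$ after a spike, and it cannot lead again for at least $L$. When $N\Delta<L$, a long silence is unavoidable and permanent synchrony follows. Contraction is needed only to select the spiking pattern afterwards. For $\epsilon>0$, it selects a single cycle when there are no ties, and otherwise fixes the pattern up to a vanishing error.

## A Singular perturbation analysis of one stage

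Put $\mu=\epsilon/\kappa$, so that $\mu v_i'=f_i^{G_i}$. Two observations follow from the sign of $f_i^m$ and its monotonicity in $m$.

**(B) Barriers.** While $G_i\le m$ and $x_i>\underline x_i(m)$, the voltage $v_i$ cannot rise through $\underline v_i(m)$. While $G_i\ge m$ and $x_i<\overline x_i(m)$, it cannot fall through $\overline v_i(m)$.

**(T) Transit.** A voltage interval on which $f_i^{G_i}$ keeps one sign and stays away from zero is crossed in time $O(\mu)$. Meanwhile $x$ moves by $O(\epsilon^{1-q})$.

**Proof of Lemma 2.** *The drift.* By (B), the state keeps its type until some $x_i$ reaches its knee. By (T), each neuron enters any prescribed tube around its branch in time $O(\mu)$. Away from the knee it cannot leave the tube, since $x_i'$ is bounded while $v_i'$ points inward with size at least $\gamma/\mu$. Hence the solution converges to the drift.

*End of a slow stage.* Fix a small $\beta>0$. Let $s_1$ be the first time at which some $v_k$ equals $\underline v_k(0)+\beta$. Until then $x'$ is bounded, all inputs are $O(\beta)$, and each leader has $x_i'\le-\gamma$ near its knee. A leader that has passed its knee by a fixed amount rises at once, by (T). Hence $s_1=s^*+o(1)$. The other neurons stay near their branches, so $k$ is a leader.

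The function $f_k^0(\underline x_k(0),\cdot)$ is positive on $[\underline v_k(0)+\beta,\overline v_k(0)]$. So $v_k$ reaches $\overline v_k(0)$ in time $O(\mu)$, and it stays above that level by (B).

Because the stage is clean, $k$ alone recruits $\hat A$. Each recruit in its turn has $G_i\ge m$ and $\hat x_i<\underline x_i(m)$ for some $m$, and it rises in the same way. The neurons outside $\hat A$ have $\hat x_i>\underline x_i(\hat A)$, so by (B) they all remain below $\underline v_i(\hat A)$.

*End of a fast stage.* Now $x'$ is bounded everywhere. Start at a time $s^*-o(1)$ when all neurons are still near their branches. By (B), the neurons of $\hat A$ hold each other above $\overline v_i(\hat A)$, and those outside $A$ stay below $\underline v_i(A)$.

Treat the rest in their order of removal. When the turn of $i$ comes, $G_i\le m$ and $\hat x_i\ge\overline x_i(m)$ for some $m$. For $v\ge\underline v_i(M_i)$, the function $f_i^m(\hat x_i,v)$ is negative, except possibly at the knee. So (T) applies outside the strip $|v-\overline v_i(m)|\le\beta$, and the strip cannot be re-entered from below.

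Inside the strip, $x_i'\ge\gamma$. For any small $\eta>0$, after time $O(\eta)$ there we have $x_i\ge\overline x_i(m)+\eta$, and (T) applies in the strip too. Hence $v_i$ falls below $\underline v_i(M_i)$ in time $o(1)$, and it stays there by (B).

In both kinds of stage the inputs now equal $m_i(\hat A)$. By (T), the state becomes of type $\hat A$ in a further time $O(\mu)$. ■

In a simple fast stage, let $k$ be the neuron at its knee, and let $s_1$ be the time when $v_k=\overline v_k(A)-\beta$. No other neuron meets the exception in the strip. For a simple stage of either kind, the proof thus shows the following.

**(∗)** Until $s_1=s^*+o(1)$, neuron $k$ has constant input, and the other neurons stay near their branches with constant outputs. The stage ends at $s_1+O(\mu)$.

**Proof of Lemma 3.** By Assumption R, the Jacobian is $O(1/\mu)$ and its $x$-rows are $o(1/\mu)$. Over a time $O(\mu)$, a variation therefore grows by a bounded factor, and its $x$-part changes by $o(1)$. This takes care of the initial approach to the branches and of the interval after $s_1$.

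Near a branch and away from its knee, the $x$-rows are bounded and

$$
\mu\,\delta v_i'=\partial_xf_i\,\delta x_i+\partial_vf_i^{G_i}\,\delta v_i,\qquad \partial_vf_i^{G_i}\le-\gamma.
$$

Variation of constants gives $|\delta v_i(s)|\le Ce^{-\gamma s/\mu}|\delta v_i(0)|+C\sup_{[0,s]}|\delta x_i|$, so Gronwall's inequality bounds $\xi$. The same formula then gives

$$
\delta v_i=-\frac{\partial_xf_i}{\partial_vf_i^{G_i}}\,\delta x_i+o(1).
$$

Substitution in the equation for $\delta x_i$ yields the linearized drift. The velocity $z'$ is itself a variation, with $x'$ bounded and $v'(0)=O(1/\mu)$, so the same reasoning covers it. This proves item 1.

Item 2 uses the exponential contraction of orbits that pass a fold. This is well known (Krupa & Szmolyan, 2001), and the following crude form suffices. By (∗), neuron $k$ is an autonomous planar system until $s_1$. The Wronskian $W=x_k'\delta v_k-v_k'\delta x_k$ is initially $O(1/\mu)$, and the divergence along the branch is at most $-\gamma/\mu$. By Liouville's formula, $W(s^*/2)$ is exponentially small in $1/\mu$.

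Subtract from $\xi$ the bounded multiple of $z'$ that makes $\delta x_k(s^*/2)=0$. This leaves $W$ unchanged, so $(\delta x_k,\delta v_k)$ is now exponentially small. It grows by a bounded factor up to $s^*-\eta$, and by at most $e^{C\eta/\mu}$ from there to $s_1$. For small $\eta$ it remains exponentially small.

By (∗), the inputs of the other neurons then have exponentially small variations. Their variations stay bounded up to $s_1$, and their $x$-parts follow the linearized drift. The linearized drift, with the $k$-th component removed by a time shift, is the derivative of $x\mapsto\hat x$. ■

## B Almost all initial states

The frozen system $v'=F(x,v)$ is cooperative: $\partial F_i/\partial v_j\ge0$ for $j\ne i$. Kamke's comparison theorem (Smith, 1995) states that a curve with $u'\le F(x,u)$ and $u(0)\le v(0)$ stays below the solution $v$. The generic convergence theorem of Hirsch (1985) requires irreducibility, which fails here. We vary $x$ instead and use pseudo-orbits, in the manner of Conley (1978).

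**Proof of Lemma 4.** *Reduction to a box.* Off the nullclines $f_i^m=0$, $0\le m\le M_i$, the direction of $v_i$ does not depend on the input. So every limit point of $(x_i,v_i)$ lies on one of these nullclines, where $\partial_xf_i<0$. From some integer time on, the frozen solution therefore stays in a compact subset of an open rational box on whose closure all $\partial_xf_i<0$. There are countably many such boxes and times, and the flow preserves null sets. We may thus fix one box and consider only solutions that stay in compact subsets of it.

*Convergence.* Fix $v(0)$ and a line $x^\sigma=x^0-\sigma\mathbf 1$, and let $v^\sigma$ be the corresponding solutions. If $\sigma<\sigma'$, then $F(x^{\sigma'},\cdot)\ge F(x^\sigma,\cdot)+\gamma\mathbf 1$ in the box. So any curve in the box that starts at $v(0)$ and solves the $\sigma$-equation with error below $\gamma$ stays below $v^{\sigma'}$.

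Let $p$ be a limit point of $v^\sigma$. Choose $t_1$ and $t_2>t_1+1$ with $v^\sigma(t_1)$ and $v^\sigma(t_2)$ close to $p$. Follow $v^\sigma$ until $t_1$, and then repeat its arc over $[t_1,t_2]$, closed by a small linear correction. For each large $t$, a slight change of speed puts this curve at $v^\sigma(t_1)$ at time $t$. Hence $\liminf_tv^{\sigma'}(t)\ge p$, and so

$$
\limsup_{t\to\infty}v_i^\sigma(t)\le\liminf_{t\to\infty}v_i^{\sigma'}(t).
$$

For each $i$, the open intervals $(\liminf v_i^\sigma,\limsup v_i^\sigma)$ are therefore disjoint. All but countably many $v^\sigma$ converge, and their limits $p^\sigma$ are nondecreasing in $\sigma$.

*Type of the limit.* At the limit, $x_i^\sigma=x_i^m(p_i^\sigma)$ with $m=G_i(p^\sigma)$. The left side decreases strictly with $\sigma$, while $m$ and $p_i^\sigma$ are nondecreasing. On $J_i=[\max_m\underline v_i(m),E_i^{\rm th}]$, the function $x_i^m(v)$ increases in both variables. So $p_i^\sigma\in J_i$ for at most one $\sigma$.

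For the remaining $\sigma$, the inputs equal $m_i(A)$ for some $A$. For each $i$ and $A$, the same argument shows that at most one $\sigma$ puts neuron $i$ on the closed middle branch. Every other limit has a type. By Fubini's theorem, almost every frozen solution converges to a state of some type $A_0$.

*Cleanness.* Take such a state in $\mathcal D^0$. After the initial fast stages, all phases are at most $U_i$, and those in $A_0$ are at least $L$. By Theorem 2, only a slow stage ending before time $L$ can fail to be clean. By (P1), a leader $j$ of that stage has never been active. So the stage ends at time $\theta_j(x_j)$, where $x_j$ is the initial value.

Fix $j$, $A_0$, and the leaders and participants of the earlier volleys, for which there are finitely many choices. At the end of the stage, neuron $i\ne j$ has phase $\Theta_i-\theta_j(x_j)$, where $\Theta_i$ depends only on the initial coordinates other than $x_j$. The stage is therefore simple except for finitely many values of $x_j$. Fubini's theorem completes the proof. ■

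## C Two synchronous cycles

Bose, Kopell and Terman (2000) studied how the finite speed of the jumps can upset exact synchrony under excitation. Orbits with alternating leaders appear in Eydam, Franović and Wolfrum (2018) under repulsive coupling. The orbit constructed here also alternates its leader.

**Proof of Proposition 1.** *Hypotheses.* Assumptions E, R, S and G hold with $\mathcal D_i=[0,1]\times[-3,3]$, $M=\frac18$, $E^{\rm th}=0$ and $q=\frac12$. The knees are at $v=\pm1$. We have $h=-x$, $H^m=1-x$ and $\rho=1$, so $c<\frac13$ even with $\overline r=2$.

Also $b=\ln1251$, $L=\ln5001$, $U=\ln6251$ and $\Delta<\ln5$. Choose $r_i$ so that $a_i=1$. Then (5) holds. So do $U-a_i<L$ and $U-b<L$, the two remaining hypotheses of LS.

*Reduction.* Put $\delta=\theta_2-\theta_1=\ln(x_2/x_1)$, and take $K'=\{|\delta|\le\delta_0\}$. The symmetric states of $\Sigma$ form an interval that $R_\epsilon$ maps into itself. This gives one periodic orbit.

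We show below that $R_\epsilon$ sends every point with $\delta=\epsilon$ to a point with $\delta\le-\gamma\sqrt\epsilon$. Compose $R_\epsilon$ with the exchange of the two neurons, and restrict it to the box $\epsilon\le\delta\le\delta_0$ in $\Sigma$. The displacement of this map has inward normal component on every face. By the Poincaré–Miranda theorem it has a fixed point, which gives a second, asymmetric periodic orbit.

*The rise.* Start with $\delta=\epsilon$. While both voltages are below $-\frac12$, the neurons are uncoupled and $\dot x_i=-x_i$, so $x_2(t)=x_1(t-\epsilon)$. Thus $v_2(t)$ and $v_1(t-\epsilon)$ solve the same scalar equation. Their difference shrinks by $e^{-\gamma/\epsilon}$ along the branch and grows by at most $e^{o(1)/\epsilon}$ near the knee. Hence $v_1$ reaches $-\frac12$ first, with $v_2$ one unit of the time $t/\epsilon$ behind, up to $o(1)$.

In that time the rise converges to a frozen solution with $x_1=x_2=x_0$. Along it $v_1>v_2$, because the diagonal is invariant.

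Put $y_i=-\ln(1-x_i)$. Uniformly along the solution, $\sqrt\epsilon\,\dot y_i=\psi(v_i)+o(1)$. Once both voltages exceed $\frac12$, we therefore have

$$
y_1-y_2=(\ell+o(1))\sqrt\epsilon,\qquad \ell=\int\big(\psi(v_1)-\psi(v_2)\big)>0,
$$

where the integral is taken along the frozen solution.

*The fall.* While both voltages exceed $\frac12$, the inputs are constant and $\dot y_i=1+\epsilon^{-1/2}$. So $x_2$ is a translate of $x_1$, with delay $(\ell+o(1))\epsilon$. Repeat the scalar contraction argument, with $\sqrt\epsilon$ in place of $\epsilon$. The fall converges to the frozen solution with $x_1=x_2=\overline x(M)$, $v_1(0)=V(0)$ and $v_2(0)=V(-\ell)$, where

$$
V'=f^M(\overline x(M),V),\qquad V(0)=\tfrac12.
$$

As long as $v_1\ge0$, both neurons have full input, so $v_1=V$ and $v_2=V(\cdot-\ell)$. Afterwards neuron 2 has strictly less input, so $v_2<V(\cdot-\ell)$. This starts while $v_2$ is still positive. Consequently

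$$
\int_0^\infty\psi(v_2)<\int_0^\infty\psi(V(\cdot-\ell))=\ell+\int_0^\infty\psi(v_1).
$$

After the fall, $(y_1-y_2)/\sqrt\epsilon$ tends to $\ell+\int_0^\infty\psi(v_1)-\int_0^\infty\psi(v_2)$, which is positive. Thus $\delta\le-\gamma\sqrt\epsilon$. The lag $\delta$ then stays constant until the return to $\Sigma$. ■
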